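# How Many Histories Does a Scheduler Need? Sharp Rates for Dependent Runtimes without Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

When task runtimes are dependent, a scheduler can use finished tasks to choose among unfinished ones, provided it has learned the dependence from past executions. For $n\ge3$ tasks whose total runtime has second moment at most $M$, Truncated Joint Fitting (TJF) is known to reach excess cost $O(h^{-1/n})$ from $h$ histories, with a constant exponential in $n$. We determine the minimax excess cost in $h$, $n$, $M$ and the degree of dependence simultaneously. If each runtime has at most $r\ge1$ statistical parents, it is of order
$$\min\Big\{\sqrt M,\ \frac M\nu\Big(\frac n{Mh}\Big)^{1/\nu}\Big\},\qquad \nu=\min\{r+3,n\},$$
up to a factor depending only on the number of workflows and the total operation duration. One learner attains this rate without capping runtimes and without knowing $r$, $M$ or the dependence graph. The same learner is optimal under a bounded $p$th moment for every $p>1$. Under arbitrary dependence, the cap used by TJF loses a factor of order at least $nM^{1/n}$ for large $h$. For $r\le n-3$, the exponent $1/(r+3)$ lies strictly between the previously known $1/(r+4)$ and $1/(r+2)$. We also show that the logarithm in the known $\sqrt{\log h/h}$ bounds is necessary for two dependent tasks and can be removed for independent tasks.

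## 1 Introduction

A non-clairvoyant scheduler learns a task's runtime only by finishing the task (Motwani et al., 1994). Records of earlier executions can show both how long tasks take and how their runtimes vary together. Anonymous (2026) studies a scheduler that fits a joint distribution to $h$ such histories and plans optimally for the fit. Their method, TJF, first caps every recorded runtime at $\lfloor h^{1/n}\rfloor$. Their main result bounds its excess cost by $O(h^{-1/n})$ under a second moment, and shows that no learner has a better exponent over all distributions.

That result fixes the exponent in one setting. Its upper and lower bounds differ by a factor exponential in $n$, and it does not cover other tail conditions. Their faster rates need a supplied dependence graph and do not match their lower bounds. The uncapped joint fit, which performed best in their experiments, has no finite-history guarantee.

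A small example shows why even sparse dependence is expensive to learn. Tasks $U$ and $Y$ precede tasks $A$ and $B$, which share one processor. Let $x_B=4$ and let $x_A$ be uniform on $\{1,2,6,7\}$. Set $x_U=1$ if $x_A\in\{2,6\}$ and $x_U=2$ otherwise. Let $x_Y$ be an unknown function of $x_A$ that separates 2 from 6 and 1 from 7. Every runtime has at most one statistical parent. The pair $(x_U,x_Y)$ identifies the shorter of $A$ and $B$, but the meaning of $x_Y$ must be learned separately for each value of $x_U$. A decision can therefore depend on a table with more coordinates than any task has parents. We ask:

*How many histories does near-optimal scheduling require, given the number of tasks, the tails of their runtimes and the degree of their dependence?*

**Our contributions.** We give a learner with no tuning parameters and bound its excess cost for every moment order $p>1$ and indegree $r\ge1$ (Theorem 5). A lower bound on a fixed one-processor instance matches it in $h$, $n$, $r$ and the moment bound (Theorem 6). Under arbitrary dependence, the plain empirical joint distribution is already optimal, and no learner using the TJF cap can match it (Proposition 2). We also determine the rate in $h$ for independent runtimes (Theorem 8). Table 1 gives the case $p=2$.

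Table 1: Excess cost for large $h$ under $\mathbb E X^2\le M$, where $X$ is total runtime. Workflow and operation factors are omitted. Entries without $M$ are for fixed $n$ and $M$.

| Runtimes | Upper bound (Anonymous, 2026) | Lower bound (Anonymous, 2026) | Matching bounds here |
|---|---|---|---|
| Arbitrary, $n\ge3$ | $(M+2^{\Theta(n)}\sqrt M)h^{-1/n}$ | $h^{-1/n}$ | $\frac Mn(Mh)^{-1/n}$ |
| Indegree $1\le r\le n-3$ | $h^{-1/(r+4)}$, graph given | $h^{-1/(r+2)}$ | $\frac M{r+3}\big(\frac n{Mh}\big)^{1/(r+3)}$, graph unknown |
| Arbitrary, $n=2$ | $\sqrt{\log h/h}$ | $h^{-1/2}$ | $\sqrt{M\log h/h}$ |
| Independent | $\sqrt{\log h/h}$ | $h^{-1/2}$ | $h^{-1/2}$ |

## 2 Related work

Learning-augmented schedulers use predicted sizes or predicted orders (Purohit et al., 2018; Lindermayr & Megow, 2022). For independent job sizes, Gittins-type policies have guarantees under misspecified distributions and under sampling (Moseley et al., 2025; Ramakrishna et al., 2026). Outside scheduling, product distributions admit general sample bounds (Guo et al., 2021), while correlation makes fully adaptive search hard to learn (Chawla et al., 2020). Bayesian networks lie between these cases, with estimation guarantees on finite alphabets (Dasgupta, 1997; Bhattacharyya et al., 2020) and in Wasserstein distance (Bartl & Eckstein, 2025). Our runtimes and costs are unbounded, and our target is the decision cost.

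The closest work is Anonymous (2026). We take its model and adapt several of its ideas: planning with a fallback, held-out selection, the expansion of cost into feedback events, the replacement of one marginal at a time, and hard instances in which a chain precedes two competing tasks. Summing over dyadic scales under a moment bound follows Fournier & Guillin (2015). Our lower bounds use Assouad's method (Tsybakov, 2009). The new steps are a one-sided cost comparison that needs no cap, a hard family in which an unobserved runtime is the statistical parent of the observed ones, and a logarithmic bound on the idle time of optimal policies under independence.

## 3 Scheduling model and policy construction

### 3.1 Problem definition

An instance has $n\ge2$ tasks partitioned into $w$ workflows, an acyclic precedence graph and $K$ processors. Task $i$ occupies $k_i\le K$ processors while it is *active*. It completes after $x_i\in\{1,2,\dots\}$ ticks of execution, and its *age* is the execution received so far.

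A ready task becomes resident after a startup, at once if the startup has duration zero. A resident nonpreemptible task executes until it completes. A resident preemptible task may execute, hold its processors or be saved. A saved task keeps its age, releases its processors and must be resumed to become resident again. Startups, saves and resumes are uninterruptible operations that occupy the task's processors. Their integer durations are known, are positive for saves and resumes, and sum over all tasks to $a_{\rm op}$. A tick is *idle* if no task executes in it.

A policy observes only its own actions and the completions. Its cost $C_\pi(\boldsymbol x)$ is the sum of workflow completion times, so a tick costs the number of unfinished workflows. The vector $\boldsymbol x$ has unknown law $P$. A learner chooses $\pi$ from $h$ independent samples of $P$, called histories. For a measure $Q$ we write $Qg=\sum_{\boldsymbol x}Q(\boldsymbol x)g(\boldsymbol x)$. The excess cost is
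$$\Delta C=\mathbb E[PC_\pi]-C_{\min},\qquad C_{\min}=\inf_{\pi'}PC_{\pi'},$$
where the infimum includes randomized policies.

Put $X=\sum_ix_i$ and $\kappa=w(3a_{\rm op}+1)$. We assume $PX^p\le\sigma^p$ for some $p>1$, which forces $\sigma\ge n$. For $p=2$ we write $M=\sigma^2$. Positive constants $c$ are absolute, positive constants $c_p$ depend only on $p$, and both may change between lines.

**Definition 1 (Statistical graph).** *The law $P$ is $r$-structured if $P(\boldsymbol x)=\prod_if_i(x_i\mid\boldsymbol x_{{\rm pa}(i)})$ for some acyclic graph $G$ on the tasks with indegree at most $r$.*

The graph $G$ is unrelated to precedence and is not given to our learner. Independence is the case $r=0$, and every law is $(n-1)$-structured.

### 3.2 Scheduling with an uncapped fit

Let $Q$ be a nonzero measure of finite support. A state lists task statuses, operation countdowns, ages and completed runtimes. It is *consistent* if some vector in the support of $Q$ agrees with its feedback. Planning for the normalization of $Q$ is a finite stochastic shortest-path problem with positive costs. It therefore has a deterministic stationary policy that is optimal from every consistent state (Bertsekas & Tsitsiklis, 1991).

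The policy $\pi_Q$ follows this plan while the state is consistent. Afterwards it *falls back*. It first lets pending operations end, saves resident preemptible tasks and finishes active nonpreemptible tasks. It then runs the remaining tasks one at a time in topological order. In either mode, a sole remaining task is finished as early as possible, which is optimal on every vector.

**Lemma 1 (Cost envelope).** *On every runtime vector, $\pi_Q$ has at most $3a_{\rm op}$ consecutive idle ticks, and at most $3a_{\rm op}$ idle ticks in total after falling back. In particular, $0\le C_{\pi_Q}\le\kappa X$.*

Appendix A.1 gives the proof. For an acyclic graph $G$, define the fit
$$Q_G(\boldsymbol x)=\prod_i q_i(x_i\mid\boldsymbol x_{{\rm pa}(i)}),\qquad q_i(x_i\mid\boldsymbol x_{{\rm pa}(i)})=\frac{\#\{\text{histories matching }x_i\text{ and }\boldsymbol x_{{\rm pa}(i)}\}}{\#\{\text{histories matching }\boldsymbol x_{{\rm pa}(i)}\}},$$
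with $0/0=0$. Its mass may be below one, but it is positive on every history. A complete graph gives the empirical joint distribution. The empty graph gives the product of empirical marginals.

*Selected Graph Fitting* (SGF) computes $\pi_{Q_G}$ from $\lceil h/2\rceil$ histories for every acyclic $G$. It simulates these policies on the other histories and returns one of least average cost. If $h=1$, it returns any of them.

## 4 Theoretical guarantees and proofs

We begin with what a cap loses, then bound the cost of uncapped fits, and finally show that these bounds are optimal.

### 4.1 The cost of capping

Let $\mathcal I_n$ be the instance with one processor, nonpreemptible tasks and zero startups in which a chain of $n-2$ tasks precedes tasks $A$ and $B$. Task $B$ is one workflow and the other tasks form another, so $\kappa=2$.

The cost is at least $2X_{\rm chain}+x_A+x_B+x_{\rm first}$, where $x_{\rm first}$ is the runtime of whichever of $A,B$ runs first. Equality holds if the policy never waits. With $g=\mathbb E_P[x_A-x_B\mid\text{chain runtimes}]$, it follows that
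$$\Delta C\ge\mathbb E\big[\,|g|\,\mathbb 1\{\text{the task with larger conditional mean runs first}\}\big].\tag{1}$$

**Proposition 2 (Loss from the TJF cap).** *Let $\sigma\ge3n/2$. On $\mathcal I_n$, every learner that sees only histories capped at $\lfloor h^{1/n}\rfloor$ satisfies, for some $P$ with $PX^p\le\sigma^p$,*
$$\Delta C\ge18^{-p}\min\{\sigma,\ \sigma^ph^{-(p-1)/n}\}.$$

*Proof.* Put $\ell=\lceil\max\{\sigma,h^{1/n}\}\rceil$ and $\mu=(\sigma/(9\ell))^p$. With probability $\mu$, let $(x_A,x_B)$ be $(\ell,2\ell)$ under one law and $(2\ell,\ell)$ under another. All remaining runtimes equal one. Both laws have $\|X\|_p\le n+3\ell\mu^{1/p}\le\sigma$. Their capped histories have the same distribution, so (1) gives excess at least $\mu\ell/2$ under one of them. Finally, $\ell\le2\max\{\sigma,h^{1/n}\}$. □

### 4.2 From underestimated probabilities to scheduling cost

On average, an uncapped fit gives no vector more than its true probability. Consequently only underestimated probabilities contribute to our bound.

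**Lemma 3 (Pointwise error).** *Suppose $P$ factorizes over $G$. Then $\mathbb EQ_G(\boldsymbol x)\le P(\boldsymbol x)$ for every $\boldsymbol x$. If $P(\boldsymbol x)>0$, then*
$$\mathbb E\big(P(\boldsymbol x)-Q_G(\boldsymbol x)\big)_+\le7P(\boldsymbol x)\min\{1,\sqrt{v(\boldsymbol x)}\},\qquad v(\boldsymbol x)=\sum_i\frac1{hP(x_i,\boldsymbol x_{{\rm pa}(i)})},$$
*where $P(x_i,\boldsymbol x_{{\rm pa}(i)})$ is a marginal probability.*

*Proof.* If $P(\boldsymbol x)=0$, some true factor vanishes, and its fitted factor vanishes almost surely. Assume $P(\boldsymbol x)>0$ and number the tasks in a topological order of $G$. Let $\mathcal F_i$ be generated by the first $i$ coordinates of all histories. Evaluate $q_i$ and $f_i$ at $\boldsymbol x$, and put $R_i=q_i/f_i$.

The number $H_i$ of histories matching $\boldsymbol x_{{\rm pa}(i)}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the numerator of $q_i$ is ${\rm Bin}(H_i,f_i)$. Thus $\mathbb E[R_i\mid\mathcal F_{i-1}]=\mathbb 1\{H_i>0\}$, and $\mathbb E\prod_iR_i\le1$. This is the first claim.

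Let $v_i$ be the $i$th summand of $v$. Call $i$ good if $H_i\ge hP(\boldsymbol x_{{\rm pa}(i)})/2$. By Chebyshev's inequality, this fails with probability at most $4v_i$. Set $R_i'=R_i$ for good $i$ and $R_i'=1$ otherwise. Given $\mathcal F_{i-1}$, the variable $R'_i$ has mean one and second moment at most $1+2v_i$. Hence $\prod_iR_i'$ has mean one and variance at most $e^{2v}-1$. For $v\le1$,
$$\mathbb E\Big(1-\prod_iR_i\Big)_+\le4v+\sqrt{e^{2v}-1}\le7\sqrt v.$$
The left side never exceeds one, which covers $v>1$. □

**Proposition 4 (One-sided comparison).** *If $P$ factorizes over $G$ and $Q=Q_G$, then $\pi_Q$ satisfies*
$$\Delta C\le\mathbb E[(P-Q)C_{\pi_Q}]\le7\kappa\,P\big[X\min\{1,\sqrt v\}\big].\tag{2}$$

*Proof.* For any fixed policy $\pi$, optimality and Lemma 3 give $\mathbb E[QC_{\pi_Q}]\le\mathbb E[QC_\pi]\le PC_\pi$. The infimum over $\pi$ gives the first inequality. By Lemma 1, $(P-Q)C_{\pi_Q}\le\kappa\sum_{\boldsymbol x}X(\boldsymbol x)(P(\boldsymbol x)-Q(\boldsymbol x))_+$. Lemma 3 then gives the second. □

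### 4.3 A finite-history guarantee for every moment

For $1\le r\le n-1$, define the context dimension and the effective number of histories by
$$d=\min\{r+1,n-2\},\qquad N=\frac{d!\,h}{n\,\sigma^d}.$$
Put $\psi(u)=1$ for $0<u\le1$. For $u>1$, put
$$\psi(u)=\begin{cases}u^{-(p-1)/(d+p)},&p<d+2,\\ \sqrt{\log(eu)/u},&p=d+2,\\ u^{-1/2},&p>d+2.\end{cases}$$
Let $\alpha=\min\{\frac12,\frac{p-1}{d+p}\}$. Then $\psi$ is nonincreasing, $u^\alpha\psi(u)$ is nondecreasing, and $\alpha(d+1)\le p-1$. Therefore
$$\psi(u/\Lambda^{d+1})\le\Lambda^{p-1}\psi(u)\qquad(\Lambda\ge1).\tag{3}$$
A loss in $N$ that is exponential in $d$ thus costs only a constant factor in the rate.

**Theorem 5 (Upper bound).** *Let $P$ be $r$-structured, with $r\ge1$ and $PX^p\le\sigma^p$. On every instance and for every $h\ge1$, SGF satisfies*
$$\Delta C\le c_p\,\kappa\,\sigma\,\psi(N).\tag{4}$$
*The same bound holds for the fit on a true graph when $d=r+1$. It holds for the empirical joint fit when $d=n-2$, and so under arbitrary dependence.*

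We use a standard maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Suppose the subgraphs of a countable class of functions $g$ have VC dimension at most $V\ge1$, and $|g|\le F$ throughout the class. The empirical law $P_h$ of $h$ samples then satisfies
$$\mathbb E\sup_g|(P-P_h)g|\le c\sqrt{V\,PF^2/h}.\tag{5}$$

*Proof.* Put $L_j=2^j\sigma$, $t_0=1$ and $t_j=P(X>L_{j-1})$ for $j\ge1$. *Scale* $0$ is the interval $[1,L_0]$, and scale $j\ge1$ is $(L_{j-1},L_j]$.

**Summing over scales.** We first show that for all $u>0$,
$$S(u):=\sum_{j\ge0}2^j\min\Big\{t_j,\sqrt{2^{jd}t_j/u}\Big\}\le c_p\psi(u).\tag{6}$$
Summing a geometric series inside the expectation gives $\sum_j2^{jp}t_j\le1+2^{p+1}$. This proves (6) for $u\le1$. For $u>1$, let $J$ be the least integer with $2^{J(d+p)}\ge u$. The terms with $j\ge J$ total at most $c_p2^{J(1-p)}\le c_p\psi(u)$. By Cauchy–Schwarz, the other terms total at most
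$$c_p\Big(u^{-1}\sum_{j<J}2^{j(d+2-p)}\Big)^{1/2}.$$
In the three cases defining $\psi$, the inner sum is at most $c_pu^{(d+2-p)/(d+p)}$, $c\log(eu)$ and $c_p$, respectively. These constants are uniform in $d$, because the nonzero values of $|d+2-p|$ are bounded below in terms of $p$. This proves (6).

**A true graph, $d=r+1$.** For $k\le d$, at most $L_j^k/k!\le L_j^d/d!$ positive integer vectors of length $k$ have sum at most $L_j$. Each possible value of $(x_i,\boldsymbol x_{{\rm pa}(i)})$ contributes at most $1/h$ to the expectation of the $i$th summand of $v$. Hence
$$P[v\,\mathbb 1\{X\le L_j\}]\le\frac{nL_j^d}{d!\,h}=\frac{2^{jd}}N.$$
By Cauchy–Schwarz, vectors with $X$ in scale $j$ contribute at most $7\kappa L_j\min\{t_j,\sqrt{2^{jd}t_j/N}\}$ to (2). So $\Delta C\le7\kappa\sigma S(N)$.

**The empirical joint fit, $d=n-2$.** Here $\mathbb E[QX]=PX$, so (2) gives $\Delta C\le\mathbb E[(P-Q)(C_{\pi_Q}-X)]$. Lemma 10 in Appendix A.2 expands $C_{\pi_Q}-X$ into terms with labels $(I,\boldsymbol y,s)$. A label records a completed set, its runtimes and an integer level $s\ge1$. Let $D_j$ be the sum of the terms whose level lies in scale $j$.

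That lemma gives $|D_j|\le4\kappa L_j$. For $j\ge1$, it also shows that $D_j$ vanishes unless $X>L_{j-1}$. Thus
$$\mathbb E|(P-Q)D_j|\le8\kappa L_jt_j.$$

For a second bound, recall from the lemma that each term is a coefficient of size at most $n\kappa$ times the indicator of an orthant intersected with $\{\boldsymbol x_I=\boldsymbol y,X\ge s\}$. For a fixed label, these sets have VC dimension at most $n$. Scale $j$ has at most $L_jn^2(2L_j)^d/d!$ labels. Summing first over $\boldsymbol y$ shows that their probabilities $P(\boldsymbol x_I=\boldsymbol y,X\ge s)$ total at most $2^nL_jt_j$. Applying (5) to each label and then Cauchy–Schwarz gives
$$\mathbb E|(P-Q)D_j|\le c\,n\kappa\sqrt{\frac nh}\sqrt{\frac{L_jn^2(2L_j)^d}{d!}\,2^nL_jt_j}=c\,\kappa L_j\sqrt{\frac{n^42^{n+d}\,2^{jd}t_j}N}.$$
Since $n=d+2\le2^{d+1}$, we have $n^42^{n+d}\le64^{d+1}$. So $\Delta C\le c\kappa\sigma S(N/64^{d+1})$, and (6) and (3) give (4).

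**Selection.** If $N\le1$, Lemma 1 suffices, so assume $N>1$. We have $N\le2h/n^2$. Indeed, equality holds for $n=2$, and otherwise $\sigma^d/d!\ge\binom nd\ge n$. In particular $h\ge2$, and the number $h'=\lfloor h/2\rfloor$ of held-out histories satisfies $n^2/h'\le6/N$.

Condition on the fitted policies and write $C_G$ for their costs. There are at most $2^{n^2}$ of them. Put $p'=\min\{p,2\}$, $t=(h'/n^2)^{1/p'}$ and $Y_G=\min\{C_G,t\kappa\sigma\}$. Lemma 1 gives
$$P(C_G-Y_G)\le\kappa\sigma t^{1-p'},\qquad PY_G^2\le(\kappa\sigma)^2t^{2-p'}.$$
Nonnegative variables have sub-Gaussian lower tails (Maurer, 2003). Explicitly, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathbb Ee^{\lambda(P-P_{h'})Y_G}\le e^{\lambda^2PY_G^2/(2h')}$ for $\lambda>0$. Bounding a maximum of exponentials by their sum and optimizing $\lambda$ yields
$$\mathbb E\max_G(P-P_{h'})C_G\le\kappa\sigma\Big(t^{1-p'}+\sqrt{2n^2t^{2-p'}/h'}\Big)\le3\kappa\sigma(6/N)^{1-1/p'}.$$
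This is at most $c\kappa\sigma\psi(N)$, because $1-1/p'\ge\alpha$.

Let $G^*$ be a true graph if $d=r+1$, and a complete graph otherwise. The selected policy has held-out average cost at most $P_{h'}C_{G^*}$, whose conditional mean is $PC_{G^*}$. Its excess is therefore at most that of $G^*$ plus $c\kappa\sigma\psi(N)$. The two preceding steps bound the excess of $G^*$ by $c_p\kappa\sigma\psi(N/2)$, and (3) completes the proof. □

### 4.4 A matching lower bound

**Theorem 6 (Lower bound).** *For every $n\ge2$, $1\le r\le n-1$ and $p>1$, there are a one-processor instance with $\kappa\le26$ and a statistical graph of indegree at most $r$ with the following property. For all $h\ge1$ and $\sigma\ge3n/2$, every learner has*
$$\Delta C\ge c_p\,\sigma\,\psi(N)$$
*under some $P$ that factorizes over this graph and satisfies $PX^p\le\sigma^p$. The learner may randomize and may know $p$, $\sigma$ and the graph.*

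*Proof.* We treat $n\ge3$ here, so $d\ge1$. Appendix A.3 treats $n=2$.

**Testing one sign.** Consider laws indexed by independent uniform signs. Suppose that changing one sign only reverses the bias of a coin with probabilities $(1\pm\epsilon)/2$. Suppose each history tosses this coin once with probability $\rho$, and otherwise not at all. Take
$$\epsilon=\tfrac14\min\{1,(h\rho)^{-1/2}\}.\tag{7}$$
The two laws of the histories have KL divergence at most $h\rho\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4h\rho\epsilon^2\le\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$. Every guess of that sign is therefore wrong with probability at least $\frac14$.

**Construction.** Use $\mathcal I_n$. Name its chain tasks $U_1,\dots,U_{d-1},Y_1,\dots,Y_m$, where $m=n-d-1\ge1$. For $Z\sim{\rm Bin}(m,1/m)$ we have $\mathbb Ee^Z\le e^{e-1}$, so $b_p=\sup_m\|11+4Z\|_p$ is finite. Put $\gamma=(6b_p)^{-p}$. For a set $\mathcal K$ of $J$ nonnegative integers, chosen below, define
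$$\ell_k=4^k\lceil\sigma/d\rceil,\qquad\mu_k=\gamma4^{-kp}/J.$$

A *cell* is a tuple $(k,j,\boldsymbol u,z)$ with $k\in\mathcal K$, $1\le j\le m$, $\boldsymbol u\in\{1,\dots,\ell_k\}^{d-1}$ and $z\in\{1,\dots,\ell_k\}$. Each cell has an independent uniform sign $\theta$, fixed across executions. Define $\epsilon_k$ by (7) with $\rho=\rho_k=\mu_k/(m\ell_k^d)$.

With probability $1-\sum_{k\in\mathcal K}\mu_k$, all runtimes equal one. With probability $\mu_k$, put $\ell=\ell_k$ and proceed as follows.

1. Draw $\boldsymbol u$ and a sign $b$ uniformly and independently. Set $x_{U_i}=u_i$, $x_B=4d\ell$ and $x_A=4d\ell+b(d\ell+u_1)$. If $d=1$, read $u_1$ as $0$.
2. Independently for each $j$, set $x_{Y_j}=1$ with probability $1-1/m$. Otherwise draw $z$ uniformly, which *selects* the cell $(k,j,\boldsymbol u,z)$. Draw a sign $\tau$ with mean $\epsilon_kb\theta$, using that cell's $\theta$. Set $x_{Y_j}=2\ell+z$ if $\tau=1$, and $x_{Y_j}=3\ell+z$ otherwise.

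**Structure and moment.** The ranges $[2d\ell_k,6d\ell_k]$ of $x_A$ are disjoint and exclude $1$. So $x_A$ identifies the all-ones case, and otherwise determines $k$, $b$ and $u_1$. Hence $B$ and the $U_i$ need only the parent $A$. Each $Y_j$ needs only the parents $A,U_2,\dots,U_{d-1}$. The indegree is $\max\{1,d-1\}\le r$.

Given $k$, we have $X\le n+d\ell_k(11+4Z)$, where $Z$ counts selected cells. Since $d\ell_0\le2\sigma$,
$$\|X\|_p\le n+b_p\gamma^{1/p}d\ell_0\le n+\sigma/3\le\sigma.$$

**Excess cost.** A given cell is selected with probability $\rho_k$. It is the only selected cell with probability $\rho_k(1-1/m)^{m-1}\ge\rho_k/e$. On that event, the chain runtimes reveal exactly the cell and $\tau$. The sign $\tau$ is uniform for either value of $\theta$, and
$$g=\epsilon_k\tau\theta(d\ell_k+u_1).$$
Choosing an order thus amounts to guessing $\theta$. By (1) and the testing bound, the excess averaged over all signs is at least $\sum_k\mu_k\epsilon_kd\ell_k/(4e)$. With $N_0=h/(m\ell_0^d)$, some fixed choice of signs therefore has
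$$\Delta C\ge\frac{\gamma\sigma}{48}\sum_{k\in\mathcal K}\min\bigg\{\frac{4^{k(1-p)}}J,\ \sqrt{\frac{4^{k(d+2-p)}}{JN_0}}\bigg\}.\tag{8}$$

**Choice of scales.** There are three cases.

- If $N_0\le1$ or $p>d+2$, take $\mathcal K=\{0\}$. The sum equals $\psi(N_0)$.
- If $N_0>1$ and $p<d+2$, take only the least $k$ with $4^{k(d+p)}\ge N_0$. The first entry is the minimum, and it is at least $4^{1-p}\psi(N_0)$.
- If $N_0>1$ and $p=d+2$, take $\mathcal K=\{0,\dots,J-1\}$ for the largest $J$ with $4^{2p(J-1)}\le N_0$. Then $J4^{2k(p-1)}\le N_0$ on $\mathcal K$, so the second entry is always the minimum. The sum is $\sqrt{J/N_0}\ge c_p\psi(N_0)$.

Finally, $N_0/N\le(n/m)\,d^d/d!\le(d+2)e^d\le(2e)^{d+1}$. Inequality (3) gives $\psi(N_0)\ge c_p\psi(N)$. □

**Corollary 7 (Second moment).** *Let $n\ge3$, $r\ge1$, $M\ge9n^2/4$ and $\nu=\min\{r+3,n\}$. Over $r$-structured laws with $PX^2\le M$, the minimax excess cost is at most $c\kappa$ times*
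$$\min\Big\{\sqrt M,\ \frac M\nu\Big(\frac n{Mh}\Big)^{1/\nu}\Big\}$$
*on every instance. On $\mathcal I_n$, it is at least an absolute constant times this quantity.*

*Proof.* Take $p=2$ and $d=\nu-2$ in Theorems 5 and 6, and use $((\nu-2)!)^{1/\nu}=\Theta(\nu)$. □

Under arbitrary dependence, the rate for large $h$ is $\frac Mn(Mh)^{-1/n}$. By Proposition 2, TJF has worst-case excess at least $cMh^{-1/n}$ once $h\ge M^{n/2}$. A sharper analysis of TJF therefore cannot give Corollary 7.

Independence removes the logarithm that Theorem 6 requires for two tasks at $p=2$. Appendix A.4 proves the following result.

**Theorem 8 (Independent runtimes).** *Fix the instance, $p>1$ and $\sigma$. If runtimes are independent and $PX^p\le\sigma^p$, the product of empirical marginals gives*
$$\Delta C=O\big(h^{-\min\{1/2,\,1-1/p\}}\big).$$
*For $\sigma\ge n+4$, no learner has a better worst-case order on $\mathcal I_n$.*

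## 5 Conclusion

The cost of learning to schedule dependent runtimes is governed by the dimension $\min\{r+1,n-2\}$ and the available moment. One uncapped learner attains the optimal rate without knowing either. For $r\ge1$, the bounds match in $h$, $n$, $r$ and $\sigma$. We do not claim that the factor $\kappa$ is optimal.

As in Anonymous (2026), the guarantees do not charge for computation. The empirical joint fit needs one exact plan, while SGF needs one per graph. Exact planning is hard even for independent jobs (Moseley et al., 2026).

## A Theory details and proofs

Throughout, $|\boldsymbol y|$ denotes the sum of the coordinates of $\boldsymbol y$.

### A.1 Idle time

**Lemma 9 (Reconfiguration).** *Let states $s,s'$ respect capacity and precedence and have the same ages and completed tasks. Suppose no nonpreemptible task is active in $s$, and every startup begun by state $s$ has ended in $s'$. Then $s'$ can be reached from $s$ in at most $3a_{\rm op}$ idle ticks.*

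*Proof.* First let pending operations end and save all resident tasks. Next start and save, one at a time, the unstarted preemptible tasks whose startup has ended in $s'$. Each task active in $s'$ now needs an initial part of its startup, or an initial part of a resume followed by a save. These tasks fit on the processors together, so their operations can be timed to reach $s'$ simultaneously. Each of the three phases takes at most $a_{\rm op}$ ticks. □

*Proof of Lemma 1.* Suppose $3a_{\rm op}+1$ idle ticks lead from a consistent state $s$ to $s'$. No nonpreemptible task is active in $s$, since it would have executed. All startups pending in $s$ have ended in $s'$. Lemma 9 reaches $s'$ sooner, which contradicts optimality.

The fallback begins just after an execution tick. Each of its two phases has at most $a_{\rm op}$ idle ticks, and so does the rule for the last task. Finally, at most $X$ ticks contain execution, each is preceded by at most $3a_{\rm op}$ consecutive idle ticks, and each tick costs at most $w$. □

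### A.2 Feedback events

The next lemma adapts Lemma 15 of Anonymous (2026), indexing its terms by total work. A *label* is a triple $(I,\boldsymbol y,s)$ consisting of a set of tasks, positive runtimes for them and an integer level. We require either $|I|\le n-2$ and $|\boldsymbol y|<s$, or $|I|=n-1$ and $|\boldsymbol y|=s-1$.

**Lemma 10 (Expansion by level).** *For every $Q$, the function $C_{\pi_Q}-X$ is a sum with one term per label. The following hold for every $L\ge n$, with $d=n-2$.*

1. *Each term is a constant of absolute value at most $n\kappa$ times an indicator. The indicated set is empty, or it has the form $\{\boldsymbol x_I=\boldsymbol y,\ x_i>a_i\text{ for }i\notin I\}$ and lies in $\{X\ge s\}$.*
2. *On every vector, the absolute values of the terms of level at most $L$ sum to at most $4\kappa L$.*
3. *Each level $s\le L$ has at most $n^2(2L)^d/d!$ labels.*

*Proof.* While at least two tasks are unfinished, divide the run into blocks, each consisting of an execution tick and the idle ticks just before it. Label a block by the completed set at its start, the runtimes of that set, and one plus the total work already done. If a sole task remains at some point, the subsequent idle ticks form a last block, labelled $(I,\boldsymbol y,|\boldsymbol y|+1)$.

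The increment of a block is its cost minus the work done in it. By Lemma 1, it lies in $[-n,\kappa]$. Each execution tick of a sole remaining task has cost one and work one. Hence the increments sum to $C_{\pi_Q}-X$.

Fix a label, and run the policy with $\boldsymbol x_I=\boldsymbol y$ and all other runtimes infinite. The label occurs at most once in this run. Every vector with $\boldsymbol x_I=\boldsymbol y$ follows this run until a task outside $I$ completes. If the label occurs with initial ages $a_i$, such a vector reaches it exactly when $x_i>a_i$ for all $i\notin I$, and then $X\ge s$. If the label does not occur, no vector reaches it. Feedback arrives only at the end of a block, so the increment is the same on all vectors that reach it. This proves part 1.

A run has at most $L+1$ blocks of level at most $L$. Their cost is at most $\kappa(L+1)$ and their work is at most $L+n$. This proves part 2.

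For part 3, pad $\boldsymbol y$ with zeros outside $I$. A label of the first kind and of level $s$ is determined by two zero positions and the other $d$ entries. One of the second kind is determined by its zero position and the first $d$ other entries. There are $\binom{\lfloor L\rfloor+d}d\le(2L)^d/d!$ nonnegative integer vectors of length $d$ with sum at most $L$. Since $\binom n2+n\le n^2$, the count follows. □

### A.3 The two-task lower bound

We prove Theorem 6 for $n=2$, where $d=0$ and $N=h/2$. Put $\ell_k=4^k\lceil\sigma\rceil$, keep $\gamma$ and $\mu_k$ from Section 4.4, and define $\epsilon_k$ by (7) with $\rho=\mu_k$.

For $k\in\mathcal K$, give the vectors $(\ell_k,4\ell_k)$ and $(4\ell_k,\ell_k)$ the probabilities $\mu_k(1\pm\epsilon_k\theta_k)/2$, where the $\theta_k$ are independent uniform signs. Put the remaining mass on $(1,1)$. Then $\|X\|_p\le2+5\gamma^{1/p}\ell_0\le\sigma$.

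For $p\ne2$, use $\mathcal I_2$ and a single scale. The wrong order loses $3\ell_k\mu_k\epsilon_k$. So (8) holds with $J=1$ and $N_0=h$, and the choice of scale in Section 4.4 completes the proof.

For $p=2$, make both tasks preemptible with unit save and resume durations, so $\kappa=26$. Take
$$\mathcal K=\{k:h^{1/4}\le4^k\le h^{1/3}\},$$
with least element $k_0$. For $h$ above an absolute constant, $J=\Theta(\log h)$ and $h\mu_k\ge1$ on $\mathcal K$. Write $\ell_k^-=\ell_{k-1}$ for $k>k_0$, and $\ell_{k_0}^-=0$.

**An arbitrary policy.** Let $W$ be the work done up to the first completion, so $C\ge X+W$. Fix the histories and the learner's randomness. Until a completion occurs, the policy executes a fixed sequence of tasks, which we extend arbitrarily if it is finite. The *leader* at scale $k$ is the first task to reach age $\ell_k$ in this sequence.

Define $W'=1$ on $(1,1)$. At scale $k$, define $W'=\ell_k+\ell_k^-$ if the leader is the short task, and $W'=2\ell_k$ otherwise. We claim that $PW\ge PW'$.

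If the leader is long, then $W\ge2\ell_k$. If it is short, then $W\ge W'$, unless $k>k_0$ and the leader reaches age $\ell_k=4\ell_{k-1}$ before the other task reaches age $\ell_{k-1}$. In this exceptional case, the expected shortfall at scale $k$ is at most $\mu_k\ell_{k-1}$. However, the same task then leads at scale $k-1$, and $W\ge4\ell_{k-1}$ when it is long at that scale. That event has probability at least $3\mu_{k-1}/8$. Its expected surplus is at least $\frac34\mu_{k-1}\ell_{k-1}\ge\mu_k\ell_{k-1}$. Each surplus is used once, which proves the claim.

**A comparator.** A policy that knows the signs goes through $\mathcal K$ in increasing order. At scale $k$, it runs the task more likely to be short up to age $\ell_k$, and then the other task up to age $\ell_k$. After a completion it finishes the remaining task.

For this policy $W=W'$. Its saves and resumes cost nothing on $(1,1)$, and at most $10(k-k_0+1)$ at scale $k$. Their expected cost is at most $12\mu_{k_0}\le12h^{-1/2}$.

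A wrong leader at scale $k$ raises $PW'$ by $\mu_k\epsilon_k(\ell_k-\ell_k^-)$. Each of the learner's leaders is wrong with probability at least $\frac14$. Averaging over the signs gives
$$\Delta C\ge\frac3{16}\sum_{k\in\mathcal K}\mu_k\epsilon_k\ell_k-\frac{12}{\sqrt h}\ge\frac{3\sigma}{64}\sqrt{\frac{\gamma J}h}-\frac{12}{\sqrt h}.$$
This is at least $c\sigma\sqrt{\log h/h}$ for all $h\ge h_0$, where $h_0$ is absolute. A learner may discard histories, so the bound at $h_0$ also covers smaller $h$. □

### A.4 Independent runtimes

Let $P=\prod_if_i$, $Q=\prod_iq_i$ and $\tilde q_i(x)=\max\{q_i(x),1/h\}$. Implied constants in this section depend only on the instance, $p$ and $\sigma$. Lemma 1 allows idle time proportional to $x_i$. Under a product fit, a much smaller bound holds.

**Lemma 11 (Logarithmic idle time).** *Fix a task $i$. On the vector with $x_i=x$ and other runtimes $\boldsymbol z$, the policy $\pi_Q$ has $O(|\boldsymbol z|+\log(1/\tilde q_i(x)))$ idle ticks.*

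*Proof.* By Lemma 1, it suffices to count ticks before the fallback. Call such a tick *quiet* if no task other than $i$ executes, $i$ does not complete, no startup begins or is in progress, and the next state is consistent. At most $|\boldsymbol z|+n+a_{\rm op}+2$ of these ticks are not quiet.

Put $R=18wa_{\rm op}+1$. Cut each maximal interval of quiet ticks into *windows* with exactly $R$ idle ticks, and a remainder with fewer. The remainders contain $O(|\boldsymbol z|)$ idle ticks in total, so it remains to count windows.

Consider a window from state $s$ to state $s'$ in which the age of $i$ goes from $a$ to $a'$. By Lemma 1, task $i$ executes in the window. Since the window also contains idle ticks, $i$ is preemptible. No nonpreemptible task is active in the window.

Compare $\pi_Q$ with the following policy from $s$. Use Lemma 9 to make $i$ resident and the only active task. Execute $i$ until it completes or reaches age $a'$. Use Lemma 9 again to reach the state in which $\pi_Q$ would be just after that completion, or to reach $s'$ if there is no completion. Then follow $\pi_Q$. This uses at most $6a_{\rm op}$ idle ticks before rejoining $\pi_Q$.

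Because $Q$ is a product, the conditional probability of no completion is $\lambda=q_i(x_i>a')/q_i(x_i>a)$. In that case the new policy gains at least $R-6a_{\rm op}$. Otherwise it loses at most $6wa_{\rm op}$. Optimality gives $\lambda(R-6a_{\rm op})\le6wa_{\rm op}$, so $\lambda<\frac12$.

Every window thus halves the fitted survival probability of $i$. After the last window, this probability is at least $1/h$ by consistency. It is also at least $q_i(x)$, because $a'<x$. Hence there are at most $\log_2(1/\tilde q_i(x))$ windows. □

*Proof of Theorem 8.* **Upper bound.** We may assume $p\le2$. Fix $i$ and $\boldsymbol z$. In the run with $x_i=\infty$, let $w_a$ be the cost of the $a$th tick in which $i$ executes. Then
$$C_{\pi_Q}(x,\boldsymbol z)=\sum_{a\le x}w_a+\varphi(x),$$
where $\varphi(x)$ is the cost of the ticks in which $i$ does not execute.

The integers $w_a\le w$ are nonincreasing. The first term is therefore a sum of at most $w$ functions $\min\{x,t\}$ with $t\in\{1,2,\dots,\infty\}$. Put $\eta=\frac{p-1}{4(p+1)}$. Lemma 11 gives $\varphi(x)=O(|\boldsymbol z|\,\tilde q_i(x)^{-\eta})$. Thus
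$$|(f_i-q_i)C_{\pi_Q}(\cdot,\boldsymbol z)|=O\big(|\boldsymbol z|(T_i+T_i')\big),\tag{9}$$
where
$$T_i=\sup_t|(f_i-q_i)\min\{\cdot,t\}|,\qquad T_i'=\sum_x|f_i(x)-q_i(x)|\,\tilde q_i(x)^{-\eta}.$$

To bound $T_i$, truncate these functions at $L=\sigma h^{1/p}$. Their subgraphs are nested, so (5) gives
$$\mathbb ET_i\le c\sqrt{\sigma^pL^{2-p}/h}+2\sigma^pL^{1-p}=O(h^{1/p-1}).$$

To bound $T_i'$, take $x$ with $f_i(x)>0$ and put $H=hq_i(x)\sim{\rm Bin}(h,f_i(x))$. Then $\mathbb E[1/\tilde q_i(x)]\le\mathbb E[2h/(H+1)]\le2/f_i(x)$. Put $\beta=\frac12-\eta$. The Cauchy–Schwarz, Jensen and Hölder inequalities give
$$\mathbb ET_i'\le\frac{2^\eta}{\sqrt h}\sum_xf_i(x)^\beta\le\frac{2^\eta\sigma^{p\beta}}{\sqrt h}\Big(\sum_{x\ge1}x^{-p\beta/(1-\beta)}\Big)^{1-\beta}.$$
The series converges because $\beta>1/(p+1)$.

Now replace $f_i$ by $q_i$ one task at a time in $(P-Q)C_{\pi_Q}$. At step $i$, average (9) over $\boldsymbol z\sim\prod_{j<i}q_j\prod_{j>i}f_j$. The resulting mean of $|\boldsymbol z|$ is independent of $T_i+T_i'$ and has expectation at most $\sigma$. Proposition 4 gives $\Delta C=O(h^{1/p-1})$.

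**Lower bound.** On $\mathcal I_n$, let the chain runtimes equal one and let $x_B=2$.

For $p\ge2$, let $x_A\in\{1,3\}$ have mean $2\pm\epsilon$ with $\epsilon=1/(4\sqrt h)$. Inequality (1) and the testing bound for (7) give $\Delta C\ge\epsilon/4$ under one of the two laws.

For $p<2$, put $\epsilon=h^{1/p-1}/8$. Under the first law, $x_A\in\{1,3\}$ has mean $2-\epsilon$. The second law replaces this draw by $2+\lceil h^{1/p}\rceil$ with probability $1/(4h)$, so its mean is at least $2+\epsilon$. The two laws of the histories are within total variation distance $\frac14$. Hence (1) gives $\Delta C\ge3\epsilon/8$ under one of them.

All four laws have independent runtimes and $\|X\|_p\le n+4$. □
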